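\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\corruption}{\mathsf{corruption}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xtr}{X_{\mathrm{train}}}
\newcommand{\Xte}{X_{\mathrm{test}}}
\newcommand{\Local}{\textsf{Local}}
\newcommand{\Greedy}{\textsf{Greedy}}
\newcommand{\AlgRec}{\textsf{Recursive-Poison}}
\newcommand{\AlgLP}{\textsf{LP-Poison}}

\title{Returns to Scale in $k$-NN Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the damage caused by flipping training labels of a $k$-nearest neighbor classifier can grow with the number of flips. For training and test sets in $\R^d$, the answer is given by the exponent $r=\lceil\min\{d,k\}/2\rceil$. Multiplying a budget $m\ge k$ by $\lambda\geq 1$ multiplies the optimal number of test errors by at most $O_d(\lambda^r)$, and this is tight. The same exponent governs approximability. For fixed $d$ and $k$ we compute an $O(m^{r-1})$-approximate poison in polynomial time, which is optimal up to a constant factor under the Strongish Planted Clique Hypothesis. When $k$ is part of the input, we obtain almost the same ratio in quasi-polynomial time, and ratio $O(\log k)$ in polynomial time in the plane. We also show that a small additive error is NP-hard to achieve already for $d=k=3$.
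\end{abstract}

\section{Introduction}
In a poisoning attack, an adversary tampers with a training set in order to make the resulting classifier err \cite{BR}. One of the simplest such adversaries leaves every point in place and changes a limited number of labels. Ihara Centurion et al.\ \cite{source} cast the task of this adversary as a geometric optimization problem for the $k$-nearest neighbor classifier ($k$-NN). They sought attacks that are optimal up to an additive $\eps$ fraction of the test set.

\paragraph{Why study returns to scale?}
A robustness evaluation is carried out at some budget, while the budget of the real attacker is unknown. If a hundred flips do little harm, how much harm can a thousand do? The answer need not be ten times as much. A prediction may change only after several of its voters are flipped, and each voter serves many predictions, so flips that are useless separately can be effective together.

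The question is also algorithmic. An additive guarantee is empty when the budget is too small to corrupt an $\eps$ fraction of the test set. A multiplicative guarantee is not, and a natural way to obtain one is to assemble a large attack from small ones. This works to the extent that large attacks are not much more efficient than small attacks.

\subsection{Budgeted Attacks on $k$-Nearest Neighbors}
We use the train/test formulation of \cite{source}. We are given finite sets $\Xtr,\Xte\subset\R^d$ with labels in $\{1,2\}$, and an odd integer $k\le n=|\Xtr|$. The prediction at a test point is the majority label of its $k$ nearest training points. An \emph{$m$-poison} is a set $Y\subseteq\Xtr$ of size at most $m$. Its \emph{corruption} is the number of test points that are misclassified once the labels in $Y$ are flipped. We write $\OPT_m$ for the largest corruption of an $m$-poison, and $N=|\Xtr|+|\Xte|$.

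The test set is arbitrary. In particular, we may first discard the test points that are misclassified without any attack, so our results also apply to the number of correct predictions that the attack destroys.

\subsection{Our Results}
Throughout the paper the dimension $d$ is fixed, and
\[
r=\left\lceil \frac{\min\{d,k\}}{2}\right\rceil .
\]
The constants in Theorems \ref{thm:scale}--\ref{thm:lp} do not depend on $k$. Our first result determines the returns to scale.

\begin{theorem}\label{thm:scale}
For every instance and all integers $k\le m\le M$,
\[
\OPT_M\le O\big((M/m)^r\big)\cdot\OPT_m .
\]
Conversely, for all $d$, all odd $k$ and all $M\ge k$, there is an instance in which $\OPT_M\ge\binom Mr$, and $\OPT_m\le\binom mr+m$ for every $m$.
\end{theorem}

Thus in the plane a large attack is never more than a constant factor more efficient, per flip, than the best attack with $k$ flips. In dimensions three and four the damage can grow quadratically, but no faster, however large $k$ is.

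Next we give two algorithms. The first is suited to small budgets, and the second to large budgets and to the plane.

\begin{theorem}\label{thm:rec}
Fix $\eta>0$. On any instance with $m\ge k$, Algorithm \AlgRec\ deterministically computes an $m$-poison with corruption
\[
\Omega\left(\frac{\OPT_m}{k^{\eta}\,m^{r-1}}\right)
\]
in time $N^{O(\log 2k)}$.
\end{theorem}

\begin{theorem}\label{thm:lp}
On any instance with $k\le m\le n$, Algorithm \AlgLP\ computes an $m$-poison with expected corruption
\[
\Omega\left(\frac{\OPT_m}{(n/m)^{r-1}\log 2k}\right)
\]
in time $N^{O(1)}$. For $d\le2$ this is an $O(\log 2k)$-approximation.
\end{theorem}

For fixed $k$, budgets $m<k$ can be handled by exhaustive search, so Theorem \ref{thm:rec} gives a polynomial-time $O(m^{r-1})$-approximation for all $m$. The better of the two algorithms then has ratio $O(n^{(r-1)/2})$, which is $O(\sqrt n)$ for $d\le4$.

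The ratio $O(m^{r-1})$ is constant unless $d,k\ge3$. Our last result concerns this remaining range. Recall that Densest $m$-Subgraph asks for $m$ vertices of a graph that span as many edges as possible.

\begin{theorem}\label{thm:hard}
Fix $d\ge3$ and an odd $k\ge3$.
\begin{description}
\item{(1)} A polynomial-time $o(m^{r-1})$-approximation for poisoning yields a polynomial-time $o(m)$-approximation for Densest $m$-Subgraph on graphs that contain an $m$-clique.
\item{(2)} There is an absolute constant $\eps_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm computes an $m$-poison with expected corruption at least $\OPT_m-\eps_0|\Xte|$.
\end{description}
\end{theorem}

Manurangsi, Rubinstein and Schramm \cite[Theorem 2]{MRS} proved that the conclusion of part (1) contradicts their Strongish Planted Clique Hypothesis. This hypothesis says that, for some $\delta\in(0,1/2)$, a clique of size $n^\delta$ planted in $G(n,1/2)$ cannot be detected in time $n^{o(\log n)}$. Under it, the best polynomial-time ratio for fixed $d$ and $k$, as a function of the budget, is $\Theta(m^{r-1})$. Several fine-grained hypotheses have recently been refuted (see \cite{Fischer}), so we state part (1) as an unconditional reduction.

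\subsection{Related Work}
The closest work is \cite{source}. Its Theorem 2 asserts that additive error $\eps|\Xte|$ can be achieved in time $N\cdot2^{2^{O(d+k/\eps)}}$. By Theorem \ref{thm:hard}(2), this cannot hold for $d,k\ge3$ unless $\mathrm{NP}=\mathrm{RP}$. The gap is in Lemma 2 of \cite{source}, which bounds the probability that a random partition separates $p$ from $q$ in terms of the scale at $p$. The proof assumes that the scale at $p$ is the smaller of the two, although the claim is not symmetric. In the application, $p$ is a test point and $q$ is one of its neighbors, whose scale can be far smaller. Our reduction does not concern Theorem 1 of \cite{source}, where the training and test sets coincide.

We know of no earlier multiplicative guarantee for label flipping against $k$-NN. Paudice et al.\ \cite{PML} use a greedy heuristic to choose flips, and Jia et al.\ \cite{Jia} certify $k$-NN predictions through their vote margins. Vartanian, Rosenbaum and Alfeld \cite{VRA} study an attacker who inserts new points. They prove NP-hardness when the dimension is part of the input, and obtain an $O(k)$-approximation from an optimal single-point attack. Their attacker can place many votes at one location, which a label flipper cannot do.

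If a single flip suffices for every test point, poisoning is essentially geometric maximum coverage \cite{CDRS,BCM}. The problem of meeting \emph{all} of a set of larger demands at minimum cost is geometric multi-cover, to which Chekuri, Clarkson and Har-Peled \cite{CCH} applied shallow cuttings. Meeting as many demands as possible within a budget is closer to the densest subgraph and subhypergraph problems \cite{BCCFV,CDKKR}. For hyperedges of constant size $h$, the elementary ratios for those problems are $O(m^{h-1})$ and $O((n/m)^{h-1})$. In our setting $h=(k+1)/2$, and we show that geometry replaces $h$ by $r$.

The upper bound in Theorem \ref{thm:scale} is a short application of Matou\v{s}ek's shallow cutting theorem \cite{Mat}. Our lower bounds start from the classical neighborly polytopes on the trigonometric moment curve \cite{Gale}. Algorithm \AlgRec\ follows the recursive greedy paradigm \cite{CCC,CP}, and Algorithm \AlgLP\ rounds by thresholds, in the spirit of \cite{Charikar}.

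\subsection{Notation}
Let $h=(k+1)/2$, so that $r=\min\{\lceil d/2\rceil,h\}$. Ties between distances are broken by one fixed order on $\Xtr$. For $x\in\Xte$, let $\Gamma(x)$ be the set of its $k$ nearest training points. Coordinates are rational, and running times omit factors polynomial in their bit length. Logarithms are to base 2.

\subsection{Organization}
Section \ref{sec:covers} proves two geometric covering lemmas. Section \ref{sec:poison} derives the growth bound and both algorithms from them. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:conclusion} lists what remains open.

\section{Outer and inner covers of neighborhoods}\label{sec:covers}
In this section we approximate the neighborhoods of all test points by a few sets, first from the outside and then from the inside.

We use the standard lifting to $\R^{d+1}$. For $p\in\Xtr$ let $f_p(x)=\|p\|^2-2\langle p,x\rangle$. Since $\|x-p\|^2=f_p(x)+\|x\|^2$, sorting the values $f_p(x)$ sorts the training points by distance from $x$. We add tiny constants to the functions $f_p$, increasing in the tie-breaking order, and then apply a still smaller perturbation that puts their graphs in general position. Let $H_p$ be the graph of $f_p$. For each $x\in\Xte$, the hyperplanes $H_p$ now meet the vertical line over $x$ at distinct heights, and their order from the bottom is the neighbor order of $x$.

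A \emph{simplex} in $\R^{d+1}$ is an intersection of at most $d+2$ closed halfspaces with nonempty interior; it may be unbounded. A hyperplane \emph{crosses} a simplex if it meets its interior. The \emph{level} of a point, with respect to a set of hyperplanes, is the number of them that pass strictly below it.

\begin{lemma}[\cite{CF,Mat}]\label{lem:cutting}
Consider $M$ non-vertical hyperplanes in $\R^{d+1}$, and let $1\le s\le M$.
\begin{description}
\item{(1)} The whole space can be covered by $O(s^{d+1})$ simplices, each crossed by at most $M/s$ of the hyperplanes.
\item{(2)} For $0\le \ell\le M$, the points of level at most $\ell$ can be covered by
\[
O\big(s^{\lceil d/2\rceil}(1+\ell s/M)^{\lfloor d/2\rfloor+1}\big)
\]
such simplices, and these can be computed in deterministic polynomial time.
\end{description}
\end{lemma}

\begin{lemma}[Outer cover]\label{lem:outer}
There is a constant $C=C(d)\ge1$ with the following property. Let $\tau,b,M$ be positive integers with $\tau\le h$ and $b\ge2\tau-1$, and let $Y\subseteq\Xtr$ with $|Y|\le M$. In polynomial time we can compute at most $C\lceil M/b\rceil^r$ subsets of $Y$, each of size at most $b$, such that for every $x\in\Xte$ one of them contains the $\min\{\tau,|Y|\}$ points of $Y$ nearest to $x$.
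\end{lemma}

\begin{proof}
If $|Y|\le b$ we return $Y$. So assume that $M=|Y|>b$.
\begin{description}
\item{Case 1:} $\tau\le r$. Partition $Y$ into at most $3\tau M/b$ blocks of size at most $\lfloor b/\tau\rfloor$, and return all unions of $\tau$ blocks, with repetitions allowed. There are at most $(3rM/b)^r$ unions, and every $\tau$ points of $Y$ lie in one of them.

\item{Case 2:} $\tau>r$. Then $r=\lceil d/2\rceil$ and $\tau\ge2$, so $b\ge3$ and $\tau\le2b/3$. Apply Lemma \ref{lem:cutting}(2) to $\{H_p:p\in Y\}$ with $\ell=\tau$ and $s=3M/b$. Since $\ell s/M\le2$, we get $O((M/b)^r)$ simplices. For each simplex $\Delta$, let $Y_\Delta$ be the set of $p\in Y$ such that $H_p$ passes strictly below some point of $\Delta$. Return the sets $Y_\Delta$ that have size at most $b$.

Given $x\in\Xte$, choose a point $\xi$ over $x$ strictly between the $\tau$-th and $(\tau+1)$-th hyperplanes of $Y$. It has level $\tau$, so it lies in some $\Delta$, and $Y_\Delta$ contains the $\tau$ points of $Y$ nearest to $x$. For any other $p\in Y_\Delta$, the hyperplane $H_p$ passes strictly above $\xi$ and strictly below another point of $\Delta$, so it crosses $\Delta$. Hence $|Y_\Delta|\le\tau+b/3\le b$, and $Y_\Delta$ is returned.\qedhere
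\end{description}
\end{proof}

The second cover has a worse exponent. Its advantage is that its members come from a short list that can be computed without knowing $Y$.

\begin{lemma}[Inner cover]\label{lem:inner}
In polynomial time we can compute a family $\mathcal A$ of $n^{O(1)}$ subsets of $\Xtr$ with the following property. Let $s,b$ be positive integers and let $Y\subseteq\Xtr$ with $|Y|\le sb$. Then there is a subfamily of size $O(s^{d+1})$ that contains, for every $x\in\Xte$, a set $A$ with
\[
A\subseteq\Gamma(x)\qquad\text{and}\qquad|(Y\cap\Gamma(x))\setminus A|\le b .
\]
\end{lemma}

\begin{proof}
The \emph{trace} of a point $\xi\in\R^{d+1}$ is the set of $p\in\Xtr$ such that $H_p$ passes below or through $\xi$. It depends only on the face of the arrangement that contains $\xi$. So there are $O(n^{d+1})$ traces, and they can be listed in polynomial time. Let $c=c(d)$ bound the number of vertices of the intersection of a simplex and a box. Let $\mathcal A$ consist of all intersections of at most $c$ traces.

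If $|Y|\le b$, the empty trace works for every $x$. Otherwise, apply Lemma \ref{lem:cutting}(1) to $\{H_p:p\in Y\}$ with parameter $|Y|/b\le s$. For each $x\in\Xte$, choose a point $\xi_x$ over $x$ that lies on no hyperplane and has trace $\Gamma(x)$. Let $B$ be a box containing all these points. For each simplex $\Delta$ that contains one of them, let $A_\Delta\in\mathcal A$ be the intersection of the traces of the vertices of $\Delta\cap B$.

Suppose that $\xi_x\in\Delta$. If $p\in A_\Delta$, then by convexity $H_p$ passes below or through $\xi_x$, so $p\in\Gamma(x)$. If $p\in\Gamma(x)\setminus A_\Delta$, then $H_p$ passes strictly below $\xi_x$ and strictly above a vertex of $\Delta\cap B$, so it crosses $\Delta$. At most $b$ points of $Y$ are of this kind.
\end{proof}

\section{Poisoning $k$-NN within a multiplicative factor}\label{sec:poison}
Corruption is not monotone, because a flip can repair a wrong prediction. We first remove this difficulty at the cost of a factor of two.

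A \emph{demand instance} $I=(P,T,t)$ consists of sets $P\subseteq\Xtr$ and $T\subseteq\Xte$, and demands $t:T\to\{0,\ldots,h\}$. A set $Y\subseteq P$ \emph{satisfies} $x\in T$ if $|Y\cap\Gamma(x)|\ge t(x)$. Its \emph{value} $\val_I(Y)$ is the number of points of $T$ that it satisfies. Let $F_I(b)$ be the largest value of a subset of $P$ of size at most $b$.

For a label $c\in\{1,2\}$, let $P_c$ and $T_c$ be the training and test points with label $c$. Define $I_c=(P_c,T_c,t_c)$ by
\[
t_c(x)=\max\{0,\;|P_c\cap\Gamma(x)|-h+1\}.
\]
Note that $t_c(x)\le k-h+1=h$.

\begin{lemma}\label{lem:monotone}
Every $Y\subseteq P_c$ has $\corruption(Y)\ge\val_{I_c}(Y)$. Moreover, $\OPT_b\le F_{I_1}(b)+F_{I_2}(b)$ for all $b$.
\end{lemma}

\begin{proof}
A point $x\in T_c$ is misclassified exactly when at most $h-1$ of its neighbors carry label $c$. After a set $Y\subseteq\Xtr$ is flipped, the number of such neighbors is at least $|P_c\cap\Gamma(x)|-|Y\cap P_c\cap\Gamma(x)|$, with equality if $Y\subseteq P_c$. So if $Y$ corrupts $x$ then $Y\cap P_c$ satisfies $x$, and the converse holds when $Y\subseteq P_c$.
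\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $\tau,b,M$ be positive integers with $b\ge2\tau-1$, and let $I$ have all demands at most $\tau$. Given $Y\subseteq P$ with $|Y|\le M$, we can compute in polynomial time at most $C\lceil M/b\rceil^r$ subsets of $Y$, each of size at most $b$, such that every point satisfied by $Y$ is satisfied by one of them.
\end{lemma}

\begin{proof}
If $Y$ satisfies $x$, then the $t(x)$ points of $Y$ nearest to $x$ all lie in $\Gamma(x)$, so they satisfy $x$ by themselves. Apply Lemma \ref{lem:outer} with $\min\{\tau,h\}$ in place of $\tau$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:scale}]
Since $m\ge k=2h-1$, Lemma \ref{lem:split} applies with $\tau=h$ and $b=m$ to a set that attains $F_{I_c}(M)$. It gives
\[
F_{I_c}(M)\le C\lceil M/m\rceil^rF_{I_c}(m).
\]
By Lemma \ref{lem:monotone}, $F_{I_c}(m)\le\OPT_m$, and therefore $\OPT_M\le2C(2M/m)^r\,\OPT_m$.
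\end{proof}

Each of our algorithms is run on $I_1$ and on $I_2$, and the poison with larger corruption is returned. By Lemma \ref{lem:monotone}, it suffices to prove the guarantees for $I\in\{I_1,I_2\}$, with value in place of corruption and $F_I(m)$ in place of $\OPT_m$.

\subsection{The recursive poisoning algorithm}
The algorithm alternates between the two covers. By guessing an inner cover of the optimal solution, it lowers the demands of all points satisfied by that solution by a large constant factor. With lower demands, the optimal solution splits into smaller pieces, and the algorithm looks for some of these recursively. The exponent $d+1$ of the inner cover affects only the running time and the constants. The ratio is governed by the exponent $r$ of the outer cover.

Fix an even integer $D\ge2$ with $D^\eta\ge4C$. Let $L\ge1$ be an integer that bounds the size of the subfamily in Lemma \ref{lem:inner} for $s=2D$. In the next two procedures, $\tau$ is a power of $D$ and all demands of $I=(P,T,t)$ are at most $\tau$.

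\medskip\noindent
\textbf{Procedure $\Greedy(I,\tau,R)$:} Repeat the following $R$ times: call $\Local(I,\tau)$, and delete from $T$ the points that its output satisfies. Return the union of the $R$ outputs.

\medskip\noindent
\textbf{Procedure $\Local(I,\tau)$:}
\begin{description}
\item{\textbf{Step 1.}} If $\tau=1$, return a best subset of $P$ of size at most $2$.
\item{\textbf{Step 2.}} For each tuple $(A_1,\ldots,A_L)\in\mathcal A^L$, form a set $S$ by taking $\min\{\tau,|A_j\cap P|\}$ arbitrary points from each $A_j\cap P$. Define the residual instance $I_S=(P\setminus S,T_S,t_S)$ by
\[
t_S(x)=\max\{0,\,t(x)-|S\cap\Gamma(x)|\},\qquad T_S=\{x\in T:t_S(x)\le\tau/D\}.
\]
\item{\textbf{Step 3.}} Among the sets $S\cup\Greedy(I_S,\tau/D,D/2)$, return one of largest value in $I$.
\end{description}

\noindent
\textbf{Algorithm \AlgRec:} Let $\tau$ be the least power of $D$ with $\tau\ge h$, and let $q=\lceil m/(2\tau)\rceil$. Compute $Z=\Greedy(I,\tau,q)$. Split $Z$ by Lemma \ref{lem:split}, with demand bound $h$ and $b=m$, and output the best of the resulting sets.

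\begin{lemma}\label{lem:greedy}
Let $\alpha\ge1$. Suppose that $\Local(I',\tau)$ has value at least $F_{I'}(2\tau)/\alpha$ for every instance $I'$ with demands at most $\tau$. Then, for all integers $1\le R\le q$, the output of $\Greedy(I,\tau,R)$ has value at least
\[
\frac{R}{2\alpha Cq^r}\,F_I(2q\tau).
\]
\end{lemma}

\begin{proof}
Let $Y$ attain $V=F_I(2q\tau)$, and let $K=Cq^r$. By Lemma \ref{lem:split}, there are at most $K$ sets of size at most $2\tau$ such that each of the $V$ points satisfied by $Y$ is satisfied by one of them. Every deleted test point is satisfied by the output. If at least $V/2$ points are deleted, we are done, because $R\le\alpha K$. Otherwise, in each round one of the $K$ sets satisfies at least $V/(2K)$ remaining points, so the round deletes at least $V/(2\alpha K)$ points.
\end{proof}

\begin{lemma}\label{lem:local}
The output of $\Local(I,\tau)$ has size at most $2L\tau$ and value at least $F_I(2\tau)/\tau^{r-1+\eta}$.
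\end{lemma}

\begin{proof}
We use induction on $\tau$. The case $\tau=1$ is immediate. For $\tau\ge D$, the size is at most $L\tau+(D/2)\cdot2L\tau/D=2L\tau$.

Let $Y$ attain $F_I(2\tau)$. Apply Lemma \ref{lem:inner} to $Y$ with $s=2D$ and $b=\tau/D$. Let $S$ be the set formed in Step 2 from the resulting subfamily, padded by repetitions to length $L$. We claim that every $x$ satisfied by $Y$ lies in $T_S$. Let $A\subseteq\Gamma(x)$ be the set that the lemma provides for $x$. If $|A\cap P|\ge\tau$, then $|S\cap\Gamma(x)|\ge\tau\ge t(x)$, and $t_S(x)=0$. Otherwise $Y\cap A\subseteq P\cap A\subseteq S$, and so
\[
t(x)-|S\cap\Gamma(x)|\le|Y\cap\Gamma(x)|-|Y\cap A|\le\tau/D .
\]
This proves the claim. Each such $x$ is satisfied by $Y\setminus S$ in $I_S$, since $|(Y\setminus S)\cap\Gamma(x)|\ge t(x)-|S\cap\Gamma(x)|$. Hence $F_{I_S}(2\tau)\ge F_I(2\tau)$.

By the induction hypothesis and Lemma \ref{lem:greedy} with $q=D$, the set $Z=\Greedy(I_S,\tau/D,D/2)$ has
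\[
\val_{I_S}(Z)\ge\frac{F_I(2\tau)}{4CD^{r-1}(\tau/D)^{r-1+\eta}}\ge\frac{F_I(2\tau)}{\tau^{r-1+\eta}},
\]
where we used $4C\le D^\eta$. Finally, $Z$ is disjoint from $S$, so $\val_I(S\cup Z)\ge\val_{I_S}(Z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
In Algorithm \AlgRec\ we have $\tau\le Dk\le Dm$, and thus $m\le2q\tau\le m+2\tau=O(m)$. By Lemmas \ref{lem:greedy} and \ref{lem:local},
\[
\val_I(Z)\ge\frac{F_I(m)}{2C(q\tau)^{r-1}\tau^\eta}=\Omega\left(\frac{F_I(m)}{m^{r-1}k^\eta}\right).
\]
Also $|Z|\le2Lq\tau=O(m)$. So the final splitting produces $O(1)$ sets and loses only a constant factor. Each call of \Local\ does polynomial work and makes $n^{O(1)}$ recursive calls. The depth of the recursion is $O(\log 2k)$, which gives the running time.
\end{proof}

\subsection{A poisoning algorithm that is polynomial in $k$}
Our second algorithm finds a set with a good ratio of value to size, which may be much larger than the budget, and then splits it. Let $I=(P,T,t)\in\{I_1,I_2\}$, and assume that $T\ne\emptyset$. Any single point of $T$ can be satisfied with $h\le m$ flips, so $F_I(m)\ge1$.

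\medskip\noindent
\textbf{Algorithm \AlgLP:}
\begin{description}
\item{\textbf{Step 1.}} Find $y\in[0,1]^P$ and $z\in[0,1]^T$ that maximize $\Lambda=\sum_{x}z_x$ subject to
\[
\sum_{p\in P}y_p\le m,\qquad\sum_{p\in P\cap\Gamma(x)}\min\{y_p,z_x\}\ge t(x)z_x\quad\text{for all }x\in T.
\]
With one auxiliary variable for each minimum, this is a linear program.
\item{\textbf{Step 2.}} Let $J=\lceil\log(2|T|)\rceil$. For each $\theta\in\{1,1/2,\ldots,2^{-J}\}$, form $Z_\theta$ by including each $p\in P$ independently with probability
\[
w_\theta(p)=\begin{cases}\min\{1,8y_p/\theta\}&\text{if }y_p\ge\theta/(2k),\\0&\text{otherwise.}\end{cases}
\]
\item{\textbf{Step 3.}} Split every $Z_\theta$ by Lemma \ref{lem:split}, with $\tau=h$ and $b=m$. Output the best of all the resulting sets.
\end{description}

The indicator vectors of an optimal set and of the points it satisfies are feasible, so $\Lambda\ge F_I(m)$. Let
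\[
T_\theta=\{x\in T:z_x\ge\theta\},\qquad M_\theta=m+\sum_{p\in P}w_\theta(p).
\]

\begin{lemma}\label{lem:round}
Each $x\in T_\theta$ is satisfied by $Z_\theta$ with probability at least $5/9$.
\end{lemma}

\begin{proof}
Dividing the constraint of $x$ by $z_x$ and using $z_x\ge\theta$, we get
\[
\sum_{p\in P\cap\Gamma(x)}\min\{1,y_p/\theta\}\ge t(x).
\]
Let $a$ be the number of $p\in P\cap\Gamma(x)$ with $w_\theta(p)=1$, and let $u=t(x)-a$. If $u\le0$, then $x$ is always satisfied. So let $u\ge1$. The points with $w_\theta(p)=1$ contribute at most $a$ to the sum, and those with $w_\theta(p)=0$ contribute at most $k/(2k)=1/2$. The others contribute at least $u-1/2\ge u/2$, and have $w_\theta(p)=8y_p/\theta$. The number of them in $Z_\theta$ therefore has mean $\mu\ge4u$ and variance at most $\mu$. By Chebyshev's inequality, it is less than $u$ with probability at most $\mu/(3\mu/4)^2\le4/9$.
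\end{proof}

\begin{lemma}\label{lem:scale}
For some $\theta$ we have $|T_\theta|/M_\theta=\Omega\big(\Lambda/(m\log2k)\big)$.
\end{lemma}

\begin{proof}
The points with $z_x<2^{-J}$ contribute at most $1/2\le\Lambda/2$ to $\Lambda$. Every other point lies in $T_\theta$ for some $\theta\ge z_x/2$. Hence
\begin{equation}\label{eq:gain}
\sum_\theta\theta|T_\theta|\ge\Lambda/4 .
\end{equation}
Now fix $p$ and consider $\sum_\theta\theta w_\theta(p)$. The terms with $\theta\le y_p$ add up to at most $2y_p$. There are at most $1+\log2k$ terms with $y_p<\theta\le2ky_p$, and each is at most $8y_p$. All other terms vanish. Summing over $p$, and using $\sum_\theta\theta m\le2m$, we obtain
\begin{equation}\label{eq:cost}
\sum_\theta\theta M_\theta=O(m\log2k).
\end{equation}
The lemma follows by comparing \eqref{eq:gain} with \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
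Take $\theta$ from Lemma \ref{lem:scale}. By Lemma \ref{lem:round} and Markov's inequality, $Z_\theta$ fails to satisfy more than $3/4$ of $T_\theta$ with probability at most $16/27$. Also $|Z_\theta|>4M_\theta$ with probability at most $1/4$. So with probability more than $1/7$, neither event occurs. In that case, apply Lemma \ref{lem:split} with $M=\min\{n,4M_\theta\}\ge m$. The output has value at least
\[
\frac{|T_\theta|/4}{C(2M/m)^r}
=\Omega\left(|T_\theta|\cdot\frac{m}{M_\theta}\cdot\Big(\frac mn\Big)^{r-1}\right)
=\Omega\left(\frac{F_I(m)}{(n/m)^{r-1}\log2k}\right).
\]
All three steps take time polynomial in $N$, with an exponent that does not depend on $k$.
\end{proof}

\section{Lower bounds for poisoning $k$-NN}\label{sec:lower}
In this section we embed an arbitrary $r$-uniform hypergraph in a poisoning instance. Neighborly polytopes provide a ball for each hyperedge. We also have to fill each ball up to $k$ points. The attacker may flip the added points too, so we make each of them belong to only one ball.

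\begin{lemma}[Hypergraph embedding]\label{lem:embed}
Fix $d\ge3$ and an odd $k\ge3$. Given an $r$-uniform hypergraph $(V,E)$ with $E\neq\emptyset$, we can construct in polynomial time the following rational points in $\R^d$: a training point $p_v$ for each $v\in V$, a set $Q_e$ of $k-r$ training points for each $e\in E$, and a test point $x_e$ for each $e\in E$. The training points are distinct, and
\[
\Gamma(x_e)=\{p_v:v\in e\}\cup Q_e\qquad\text{for all }e\in E.
\]
\end{lemma}

\begin{proof}
Since $2r-1\le d$, it suffices to work in $\R^{2r-1}$. We first construct the points on the unit sphere of $\R^{2r}$, which contains the curve
\[
a(\varphi)=r^{-1/2}(\cos\varphi,\sin\varphi,\ldots,\cos r\varphi,\sin r\varphi).
\]
Let $V=\{1,\ldots,\nu\}$, and put $\varphi_v=\pi v/(2\nu)$, $a_v=a(\varphi_v)$ and $a'_v=a'(\varphi_v)$. Note that $a'_v\perp a_v$ and $\|a'_v\|\ge1$. A trigonometric polynomial of degree $r$ is an affine function of $a(\varphi)$. So for each $e\in E$ there is an affine function $G_e$ on $\R^{2r}$, with coefficients $O(1)$, such that
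\[
G_e(a(\varphi))=\prod_{v\in e}\big(1-\cos(\varphi-\varphi_v)\big).
\]
If $v\in e$, the product has a double zero at $\varphi_v$, so $G_e(a_v)=0$ and $\langle\nabla G_e,a'_v\rangle=0$. If $v\notin e$, then $G_e(a_v)\ge g$, where $g=\nu^{-2r}$. Here we use $1-\cos\varphi\ge(2\varphi/\pi)^2$ for $|\varphi|\le\pi/2$.

\emph{A private point for each hyperedge.} Let $\delta=cg^2$, for a small enough constant $c=c(r)>0$. Given $e$, pick any $v\in e$, and let $\bar a_e$ be the centroid of $\{a_w:w\in e\}$. The point $(1-\delta)a_v+\delta\bar a_e$ lies in the unit ball, so we can choose $\beta\ge0$ for which
\[
u_e=(1-\delta)a_v+\delta\bar a_e+\beta a'_v
\]
lies on the sphere. Then $\sqrt{1+\beta^2}\le\|a_v+\beta a'_v\|\le1+2\delta$. So $\beta=O(\sqrt\delta)$ and $\|u_e-a_v\|=O(\sqrt\delta)$.

Let $e'\in E$. If $v\notin e'$, then $G_{e'}(u_e)\ge g-O(\sqrt\delta)\ge g/2$. If $v\in e'$, then $G_{e'}(u_e)=\delta G_{e'}(\bar a_e)$. This is zero when $e'=e$. Otherwise it is at least $\delta g/r$, because some vertex of $e$ is not in $e'$.

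Put $\gamma=\delta g/(2r)$. We have shown that $G_e$ vanishes at $u_e$ and at the points $a_v$ with $v\in e$, and is at least $2\gamma$ at all the other points $a_v$ and $u_{e'}$.

\emph{Projection.} Let $o=a(\pi)$, so that $1\le G_e(o)\le2^r$. Identify $\R^{2r-1}$ with $o^\perp$, and consider the inverse stereographic projection
\[
\sigma(y)=\frac{2y+(\|y\|^2-1)\,o}{\|y\|^2+1}.
\]
Comparing first coordinates shows that all points $a_v$ and $u_e$ are at distance $\Omega(1)$ from $o$. Since $\|\sigma(y)-o\|^2=4/(\|y\|^2+1)$, their preimages $p_v$ and $q_e$ have norm $O(1)$. The left side of the next equation is $(G_e(o)-\gamma)\|y\|^2$ plus an affine function of $y$ with bounded coefficients. Completing the square gives
\[
(\|y\|^2+1)\big(G_e(\sigma(y))-\gamma\big)=\big(G_e(o)-\gamma\big)\big(\|y-x_e\|^2-R_e\big)
\]
for some number $R_e$ and some point $x_e$ of norm $O(1)$. Hence $\|y-x_e\|^2-R_e$ is at most $-\gamma/2^r$ when $y$ is $q_e$ or a point $p_v$ with $v\in e$. It is at least $\gamma/2^r$ at all the other points $p_v$ and $q_{e'}$.

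All points lie in a bounded region, so these signs are preserved if each point moves by a small constant multiple of $\gamma=\nu^{-O(1)}$. We may therefore round the points to distinct rational points with $O(\log\nu)$ bits, and replace $q_e$ by a set $Q_e$ of $k-r$ distinct nearby rational points. The ball of squared radius $R_e$ around $x_e$ then contains exactly the $k$ required training points.
\end{proof}

We label this construction according to a parameter $t\in\{1,r\}$. Exactly $h-t$ points of each $Q_e$ get label 2. This is possible because $r\le h$ implies $0\le h-t\le k-r$. All other training points, and all test points, get label 1. For $S\subseteq V$, let $E_t(S)=\{e\in E:|e\cap S|\ge t\}$.

Flipping $\{p_v:v\in S\}$ has corruption exactly $|E_t(S)|$. Conversely, let $Y$ be any poison, and let $S=\{v:p_v\in Y\}$. Each of the other points of $Y$ votes at only one test point, so
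\begin{equation}\label{eq:sound}
\corruption(Y)\le|E_t(S)|+|Y|-|S| .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:scale}]
If $r\ge2$, embed the complete $r$-uniform hypergraph on $M$ vertices, with $t=r$. Then $\OPT_M=\binom Mr$, and \eqref{eq:sound} gives $\OPT_m\le\binom mr+m$. If $r=1$, take $M$ well-separated clusters on a line. Each consists of a test point with label 1, together with $h$ training points with label 1 and $h-1$ with label 2. Then $\OPT_m=\min\{m,M\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}(1)]
Suppose that a polynomial-time algorithm has ratio $\alpha(b)=o(b^{r-1})$ at budget $b$. Let $G'$ be a graph that contains a $b$-clique. Embed the hypergraph of its $r$-cliques with $t=r$, so that $\OPT_b\ge\binom br$, and run the algorithm. By \eqref{eq:sound}, we obtain a set $S$ of at most $b$ vertices that spans at least $b\,\psi(b)$ cliques of size $r$, where
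\[
\psi(b)=\frac{\binom br}{b\,\alpha(b)}-1\longrightarrow\infty .
\]
Repeatedly delete a vertex of minimum degree from $G'[S]$, and let $\kappa$ be the largest degree that a vertex has when it is deleted. Charging each $r$-clique to its first deleted vertex shows that there are at most $b\kappa^{r-1}$ of them. So, for large $b$, this process finds a nonempty subgraph with at most $b$ vertices and minimum degree $\kappa\ge\psi(b)^{1/(r-1)}$.

Now let $G$ contain an $m$-clique, with $m$ large, and set $b=\lfloor m/2\rfloor$. Find a subgraph as above and remove its vertices from $G$. Repeat until at least $m/2$ vertices have been removed. Before each round, the remaining graph still contains a $b$-clique. In the end at most $m$ vertices have been removed, and they span at least $(m/4)\,\psi(b)^{1/(r-1)}=\omega(m)$ edges. The optimum is $\binom m2$, so this is an $o(m)$-approximation.
\end{proof}

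\begin{proof}[Proof of Theorem \ref{thm:hard}(2)]
It suffices to treat $d=3$, where $r=2$. There is a constant $\delta_0>0$ for which the following problem is NP-hard \cite{BK}: given a graph $(V,E)$ of maximum degree 3 and an integer $m$, distinguish whether its minimum vertex cover has size at most $m$ or more than $(1+\delta_0)m$. We may assume that $m\ge|E|/3$, since otherwise the first case is impossible. Embed the graph with $t=1$, so that $|\Xte|=|E|$.

In the first case, $\OPT_m=|E|$. In the second case, let $Y$ be any $m$-poison, with vertex part $S$. Adding to $S$ one endpoint of each edge outside $E_1(S)$ gives a vertex cover. By \eqref{eq:sound}, its size is at most $m+|E|-\corruption(Y)$. Therefore
\[
|E|-\corruption(Y)>\delta_0m\ge\delta_0|E|/3 .
\]
Let $\eps_0=\delta_0/6$. Run the supposed algorithm, and accept if its output leaves at most $\delta_0|E|/3$ test points uncorrupted. In the first case this happens with probability at least $1/2$, by Markov's inequality. In the second case it never happens. Hence $\mathrm{NP}=\mathrm{RP}$.
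\end{proof}

\section{Conclusion}\label{sec:conclusion}
The exponent $\lceil\min\{d,k\}/2\rceil$ determines how fast the damage of label flipping against $k$-NN can grow. Under the Strongish Planted Clique Hypothesis, it also determines how well an optimal attack can be approximated in terms of its budget.

Several questions remain when $k$ is part of the input. We do not know whether ratio $O(m^{r-1})$ is then achievable in polynomial time, even in the plane, where this would mean removing the factor $\log 2k$ from Theorem \ref{thm:lp}. Our results for growing $k$ also require $m\ge k$. Finally, it would be useful to derive the $m^{r-1}$ barrier from a worst-case assumption.

\end{document}
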